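# The Complexity of Plate Models, Layout by Layout

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cozman and Mauá showed that inference in enhanced plate models is #EXP[1]-equivalent. We determine exactly which arrangements of plates cause this. For bounded domains, and for every class of arrangements closed under deleting plates and nodes, inference is PP-complete, or PP$^{\mathsf{PP}}$-hard within the counting hierarchy, or PSPACE-complete, or PEXP-complete. The last case occurs precisely when one of two explicit patterns appears in all sizes. We also treat arbitrary listed domains and domain sizes written in binary.

## 1 Introduction

A plate diagram describes a Bayesian network by drawing each repeated fragment once, inside a box. Boxes may be nested, as when words lie in documents, or they may overlap, as when a grade depends on a student and a course. In an *enhanced* plate model a node may also aggregate over a box to which it does not belong.

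Cozman and Mauá [4, Theorem 4] proved that inference in enhanced plate models is #EXP[1]-equivalent when the model is part of the input, even with existential aggregation and two-element domains. They attributed this to nesting, noting that bounded nesting lowers the complexity to #P[1]-equivalence. Their later study of first-order specifications [5] gives PEXP-completeness of the decision problem, and lower classes when arity or the number of variables is bounded. For relational Bayesian networks, they obtained polynomial space and the levels of the counting hierarchy by restricting combination functions [11]. These results do not say which diagrams are hard when the number of plates around a node is unbounded.

In this paper we answer that question for every class of diagrams closed under deleting plates and nodes. Three patterns matter. A *grid* consists of two groups of $k$ plates that cross each other. A *cube* has $k$ plates, a node in all of them, and for each plate a node that misses only that plate. A *chain* has $k$ strictly nested plates. Our main result (Theorem 4) is the following classification for bounded domains.

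| The class contains | Inference is |
|---|---|
| all grids or all cubes | PEXP-complete (and #EXP[1]-equivalent) |
| otherwise, all chains | PSPACE-complete |
| otherwise, nodes in arbitrarily many plates | PP$^{\mathsf{PP}}$-hard, and in the counting hierarchy |
| none of these | PP-complete |

The first row strengthens the theorem of [4], and the other rows show that it extends to no further class unless PSPACE = PEXP. In particular, nesting alone stays within PSPACE. The lower bounds use only fair coins, Boolean gates and existential aggregation. The upper bounds allow any aggregation computed by a circuit from counts, such as mean or majority.

Some related boundaries are known. Obermeyer et al. [12] characterize, by an excluded pair of overlapping plates, the fixed plated factor graphs for which variable elimination is polynomial in the plate sizes. In our setting the model varies, and arbitrarily many overlaps can be compatible with polynomial space. For dependency quantified Boolean formulas, satisfiability is $\Sigma_3^p$-complete when dependency sets are equal or disjoint [14], while model counting is #EXP-complete with two existential variables [8]. Those results concern particular families of dependency sets.

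We begin with definitions (Section 2) and show that excluding a grid and a cube forces a certain width to be logarithmic (Section 3). We then give an algorithm for small width (Section 4), and show that *every* diagram of large width can simulate a long computation (Section 5). The classification follows (Section 6).

## 2 Plates and layouts

Each plate corresponds to a logical variable (*logvar*) with a finite nonempty domain. For a set $S$ of logvars, $D^S$ is the set of their joint instantiations, and $a|_W$ is the restriction of $a\in D^S$ to $W\subseteq S$. We write $[k]=\{1,\dots,k\}$, and logarithms are to base 2.

A model has a directed acyclic graph whose nodes are binary *parvariables*. Node $X$ has a set $\mathrm{sc}(X)$ of logvars, its *scope*, and stands for the random variables $X(a)$ with $a\in D^{\mathrm{sc}(X)}$. Nodes with empty scope form the *base plate*. An edge $Y\to X$ gives $X(a)$ a group of parents: all $Y(b)$ such that $b$ agrees with $a$ on $\mathrm{sc}(X)\cap\mathrm{sc}(Y)$.

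In an *enhanced plate model*, $X(a)$ reads the disjunction of each group, written $\exists Y$, and its distribution is a rational table indexed by these disjunctions. If $\mathrm{sc}(Y)\subseteq\mathrm{sc}(X)$, the group has one member and the edge is an ordinary one. First-order formulas, which serve as abbreviations in [4], are always expanded into nodes here.

Our upper bounds hold for the more general *counting models*. In these, $X(a)=1$ has probability $f_X(z_1,\dots,z_q)/\Delta_X$, where $z_i$ is the number of true members of the $i$th group. The positive integer $\Delta_X$ is given in binary, and $f_X$ is given by a Boolean circuit with values in $\{0,\dots,\Delta_X\}$. Our lower bounds use *plain* models: enhanced plate models in which every node is a fair coin or is deterministic with at most two parents.

A *layout* is a finite family $\mathcal S$ of finite sets, called scopes, with $\emptyset\in\mathcal S$. The layout of a model consists of $\emptyset$ and the scopes of its nodes. A *sublayout* is obtained by discarding nonempty scopes, deleting logvars from all scopes, and renaming logvars. A nonempty class of layouts is *hereditary* if it is closed under sublayouts. The patterns we need are

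$$
\begin{aligned}
\mathrm{Grid}_k&=\{\emptyset,A,B,A\cup B\},\quad\text{where } A\cap B=\emptyset,\ |A|=|B|=k,\\
\mathrm{Cube}_k&=\{\emptyset,[k]\}\cup\{[k]\setminus\{i\}:i\in[k]\},\\
\mathrm{Tower}_{j,k}&=\{\emptyset,[k],[2k],\dots,[jk]\},
\end{aligned}
$$

together with $\mathrm{Chain}_k=\mathrm{Tower}_{k,1}$. For example, the model with nodes Difficulty(course), Intelligence(student) and Grade(course, student) has layout $\mathrm{Grid}_1=\mathrm{Cube}_2$. A layout excludes $\mathrm{Grid}_1$ as a sublayout exactly when any two plates are nested or disjoint.

For a class $\mathcal C$, the input of $\mathrm{INF}(\mathcal C)$ is a model, its domains, sets $\mathbf Q,\mathbf E$ of ground assignments, and a rational $\gamma$. It is promised that the layout is in $\mathcal C$ and that $\mathbb P(\mathbf E)>0$. The question is whether $\mathbb P(\mathbf Q\mid\mathbf E)>\gamma$. We denote the input length by $s$.

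Hardness of decision problems refers to polynomial-time many-one reductions. PEXP is the exponential-time analogue of PP. As in [4], #EXP[1]-equivalence refers to computing the probability, and allows answers to be rescaled. The counting hierarchy CH is the union of the classes $\mathsf C_0\mathsf P=\mathsf P$ and $\mathsf C_{j+1}\mathsf P=\mathsf{PP}^{\mathsf C_j\mathsf P}$. We use two published facts.

* A language $L$ is in $\mathsf C_{j+1}\mathsf P$ exactly when there are $L'\in\mathsf C_j\mathsf P$ and a polynomial $n=n(|x|)\ge1$ such that $x\in L$ iff $(x,y)\in L'$ for more than half of the $y\in\{0,1\}^n$ [15].
* Iterated addition, iterated multiplication and division of integers have DLOGTIME-uniform threshold circuits of constant depth and polynomial size [10].

## 3 The width of a layout

For an integer $t\ge0$, form a graph on the scopes of size at least $t$, joining $S$ and $T$ when $|S\cap T|\ge t$. Its connected components are the *$t$-clusters*. The *core* $K(C)$ of a cluster $C$ is the intersection of its members. The *width* of the layout is

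$$w=\max\{t-|K(C)| : t\ge0,\ C\text{ a }t\text{-cluster}\}.$$

The whole layout is a $0$-cluster with empty core, so $w\ge0$. Towers have width $0$, while $\mathrm{Grid}_k$ and $\mathrm{Cube}_{k+1}$ have width at least $k$.

The *height* is the largest $h$ for which there are sets $I_0\supsetneq\dots\supsetneq I_h$, each an intersection of one or more scopes.

Width is a global quantity, since a cluster can lose its logvars gradually along a long path. Nevertheless, two local patterns control it. The halving argument below comes from Gromov's tree approximation of hyperbolic spaces [9], and the final Ramsey argument is of the kind used for unavoidable traces [1].

**Lemma 1.** *Suppose a layout has $m$ scopes and excludes $\mathrm{Grid}_{g+1}$ and $\mathrm{Cube}_{c+1}$ as sublayouts. Then*
$$w\le g\bigl(c+\min\{h,\lceil\log m\rceil\}\bigr).$$
*If it also excludes $\mathrm{Chain}_k$, then $h$ is less than the Ramsey number $R(c+1,k)$.*

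*Proof.* Excluding the grid means that all scopes $U,S,T$ satisfy
$$\min\{|(U\cap S)\setminus T|,\ |(U\cap T)\setminus S|\}\le g.\tag{1}$$
In particular,
$$|S\cap T|\ge\min\{|U\cap S|,|U\cap T|\}-g.\tag{2}$$

Next, let $J$ be a subset of a scope $U$, and let $\mathcal F$ be a nonempty family of scopes. We claim that
$$|J\setminus S|\le g\ \text{ for all }S\in\mathcal F\quad\Longrightarrow\quad \Bigl|J\setminus\bigcap\mathcal F\Bigr|\le gc.\tag{3}$$
Take a minimal subfamily whose sets $J\setminus S$ cover $J\setminus\bigcap\mathcal F$. Each member omits an element of $J$ that all the other members contain. If there were $c+1$ members, they and $U$ would induce $\mathrm{Cube}_{c+1}$ on these elements. So there are at most $c$, which proves (3).

Let $C$ be a $t$-cluster. By (2) and induction on $j$, two members at distance at most $2^j$ share at least $t-gj$ logvars. Fix $U\in C$, choose $T\in C$ to minimize $|U\cap T|$, and put $J=U\cap T$. Then $|J|\ge t-g\lceil\log m\rceil$. For every $S\in C$, minimality gives $|J\setminus S|\le|(U\cap S)\setminus T|$, so $|J\setminus S|\le g$ by (1). Now (3) yields $|K(C)|\ge t-g\lceil\log m\rceil-gc$.

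For the bound in terms of $h$, list $C$ as $S_1,S_2,\dots$ so that every member after the first has an earlier neighbor. Put $I_j=S_1\cap\dots\cap S_j$. We claim that
$$|I_{j+1}|\ge\min\{|I_j|-g,\ t-gc\}.$$
This is clear unless $|I_j\setminus S_{j+1}|>g$. In that case let $U$ be an earlier neighbor of $S_{j+1}$, and put $J=U\cap S_{j+1}$, so $|J|\ge t$. For each $i\le j$, the set $(U\cap S_i)\setminus S_{j+1}$ contains $I_j\setminus S_{j+1}$. Hence (1) gives $|J\setminus S_i|\le g$, and (3) gives $|I_{j+1}|\ge t-gc$. This proves the claim. Since $|I_1|\ge t$ and the sequence strictly decreases at most $h$ times, $|K(C)|\ge t-gc-gh$.

Finally, let $I_0\supsetneq\dots\supsetneq I_h$ witness the height. For $i\in[h]$, choose $\chi_i\in I_{i-1}\setminus I_i$ and a scope $T_i\supseteq I_i$ that omits $\chi_i$. Then $\chi_j\in T_i$ for $j>i$, and some scope contains every $\chi_i$. Color each pair $j<i$ according to whether $\chi_j\in T_i$. A set of $c+1$ indices on which this always holds gives $\mathrm{Cube}_{c+1}$. A set of $k$ indices on which it never holds gives $\mathrm{Chain}_k$. □

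## 4 Narrow layouts

A grounded node may have exponentially many parents, and a probability may have exponentially many digits. When the width is small, neither prevents inference in small space. We factor the aggregations as in the rank-one decompositions of [7, 13], and then condition recursively [6] along a tree of clusters.

**Theorem 1.** *For counting models of width $w$ with domain sizes at most $N$, listed or written in binary, inference can be decided in space $(sN^w)^{O(1)}$. On inputs of bounded height with $N^w\le s^{O(1)}$, it is in CH.*

*Proof.* We first remove aggregation. Consider an edge $Y\to X$, and put $W=\mathrm{sc}(X)\cap\mathrm{sc}(Y)$ and $n=|D^{\mathrm{sc}(Y)\setminus W}|$. For each $a\in D^W$ introduce variables $z,u\in\{0,\dots,n\}$. Let $\lambda(z,u)$ be the coefficient of $\xi^z$ in
$$(-1)^{n-u}\binom nu\prod_{0\le j\le n,\ j\ne u}(\xi-j).$$
This polynomial is $n!$ times the Lagrange basis polynomial at $u$. Interpolating the monomials of degree at most $n$ gives, with $0^0=1$,
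$$\sum_{u=0}^n\lambda(z,u)\prod_b u^{Y(a,b)}=\begin{cases}n!&\text{if }z=\sum_bY(a,b),\\0&\text{otherwise.}\end{cases}$$
Introduce the factors $\lambda(z,u)$ and $u^{Y(a,b)}$, and let the groundings of $X$ read $z$ in place of the count. Multiply their probabilities by $\Delta_X$, and impose ground assignments by $0/1$ factors.

Up to a common positive multiplier, $\mathbb P(\mathbf Q,\mathbf E)$ and $\mathbb P(\mathbf E)$ are now sums of products of integer factors. Each variable or factor has a *location* $(S,b)$ with $b\in D^S$, and each location holds $s^{O(1)}$ of them. A factor at $(S,b)$ involves only variables at locations $(W,b|_W)$ with $W\subseteq S$.

We add all pairwise intersections of scopes to the layout. This preserves the height. It also preserves the width: a new scope $S\cap T$ of size at least $t$ joins the $t$-cluster of $S$ and $T$, leaves its core unchanged, and can be replaced by $S$ on any path.

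Now build a tree of clusters whose root is the $0$-cluster. At a node that is a $t$-cluster $C$, put $t'=|K(C)|+w+1$, so that $t'>t$. The node *owns* its scopes of size less than $t'$. Its children are the $t'$-clusters contained in $C$, which partition its other scopes. This tree is computable in polynomial time and has three properties.

1. A scope owned by $C$ has at most $w$ logvars outside $K(C)$.
2. The core of a child contains $K(C)$ and has size at least $t'-w>|K(C)|$. So the depth is at most $h$.
3. If $W\subseteq S$ are scopes, then $W$ is owned by the owner of $S$ or by one of its ancestors. Indeed, whenever $W$ passes to a child, $S$ is adjacent to $W$ and passes to the same child.

Assign the location $(S,b)$ to the pair $(C,b|_{K(C)})$, where $C$ owns $S$. By property 1, each pair receives $s^{O(1)}N^w$ variables and factors. By property 3, the factors of $(C,a)$ involve only its own variables and those of the pairs $(C'',a|_{K(C'')})$ for proper ancestors $C''$. Let $\tau$ and $\sigma$ denote assignments to these two sets of variables, respectively, and let $\Phi_{C,a}(\sigma,\tau)$ be the product of the factors of $(C,a)$. By distributivity, the required sum is the value at the root of
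$$Z(C,a,\sigma)=\sum_\tau\Phi_{C,a}(\sigma,\tau)\prod_{C'\text{ child of }C}\ \prod_{\substack{a'\in D^{K(C')}\\ a'|_{K(C)}=a}}Z(C',a',\sigma\cup\tau).$$

For a suitable $B=(sN^w)^{O(1)}$, all arguments have at most $B$ bits, and all sums and products have at most $2^B$ terms. All values have at most $2^B$ bits, since there are $2^{s^{O(1)}}$ variables and factors in total, each with at most $2^{s^{O(1)}}$ bits.

The factors other than $\lambda$ are computable in polynomial time. Each $\lambda(z,u)$ needs a constant number of iterated products and divisions, because the coefficients of $\prod_{j\ne u}(\xi+j)$ are blocks of digits of its value at $\xi=2^{(n+1)^2}$.

By [10], the comparison of $\mathbb P(\mathbf Q,\mathbf E)$ with $\gamma\mathbb P(\mathbf E)$ is therefore made by a threshold circuit of depth $O(h+1)$. Its gates have names of length $B^{O(1)}$, and its connections and input bits are computable in time $B^{O(1)}$. As $h\le s$, depth-first evaluation uses space $B^{O(1)}$. If $h$ is bounded and $B$ is polynomial, each layer is evaluated in PP with an oracle for the earlier layers, so the problem is in CH. □

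We now show that these classes are needed even at width zero. Our constructions use *checks*. A check at scope $S$ is a Boolean circuit, made of deterministic nodes with scope $S$, that is required to be true at every $a\in D^S$. Its inputs may include disjunctions read from other scopes. Reading its negated output in the base plate detects any failure. So a single base node $E$ can state that all checks pass.

**Theorem 2.** *For plain models with two-element domains, inference is*

*(a) PSPACE-hard on sublayouts of chains;*

*(b) $\mathsf C_{j+1}\mathsf P$-hard on sublayouts of the layouts $\mathrm{Tower}_{j,k}$, $k\ge1$, for each fixed $j\ge0$.*

*Proof.* (a) Take a prenex quantified Boolean formula with $k$ variables. Introduce coins $B_i$ with scope $[i]$, and check at $[i-1]$ that $\exists B_i$ and $\exists\neg B_i$ both hold. The checks pass with positive probability. When they do, the two extensions of each instantiation of $[i-1]$ carry the two values of $B_i$. Evaluate the matrix on $B_1,\dots,B_k$ at scope $[k]$. Evaluate the $i$th quantifier in passing from $[i]$ to $[i-1]$, using $\forall=\neg\exists\neg$. Given $E=1$, the resulting base node equals the truth value of the formula.

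(b) Fix $L\in\mathsf C_j\mathsf P$. Given an input length and $\varepsilon=2^{-e}$, we build a *tester* in time polynomial in that length and $e$. It is a plain model on a sublayout of some $\mathrm{Tower}_{j,k}$, with input bits $x$ and nodes $O,E$ in the base plate, such that
$$\sum_{o\in\{0,1\}}\left|\kappa^{-1}\mathbb P_x(E=1,O=o)-\mathbf 1[o=L(x)]\right|\le\varepsilon\tag{4}$$
for some $\kappa>0$ independent of $x$. For $j=0$, a circuit for $L$ suffices.

For $j>0$, express $L$ as a majority over $y\in\{0,1\}^n$ of some $L'\in\mathsf C_{j-1}\mathsf P$. Put $\delta=2^{-n-1}$ and $p=\delta\,|\{y:(x,y)\in L'\}|$, so that $x\in L$ iff $p>1/4$. In the base plate, draw $q$ uniformly from $\Gamma=\{0,\delta,\dots,1-\delta\}$, and set $O=\mathbf 1[q>1/4]$. Note that $p\in\Gamma$.

Inside $k$ new plates we run $N=2^k$ trials, which are independent given $q$. Each trial performs the following experiment twice, independently. It draws $y$, a coin $\beta$ and $u\in\Gamma$ uniformly. It runs a tester for $L'$ on $(x,y)$ with accuracy $\varepsilon'$, obtaining $O',E'$; the new logvars are added to all scopes of that tester. It then forms $\Delta=\beta O'-\mathbf 1[u<q]$.

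The trial fails unless both nodes $E'$ are true. If they are, it succeeds with probability $(1-\Delta_1\Delta_2)/2\in\{0,\frac12,1\}$. Let $E$ state that all trials succeed.

If $O'$ were always correct, $\Delta$ would have mean $p-q$. By (4), the two testers have joint error at most $2\varepsilon'+\varepsilon'^2\le3\varepsilon'$. So, given $q$, a trial succeeds with probability
$$\frac{\kappa'^2}{2}\bigl(1-(p-q)^2+\eta\bigr),\qquad|\eta|\le6\varepsilon'.$$
Put $\kappa=\delta(\kappa'^2/2)^N$. Separating $q=p$ from the other values bounds the left side of (4) by
$$\bigl((1+6\varepsilon')^N-1\bigr)+\delta^{-1}(1-\delta^2+6\varepsilon')^N.$$
Choose $N$ so that $\delta^{-1}\exp(-N\delta^2/2)\le\varepsilon/2$. Then choose $\varepsilon'\le\delta^2/12$ so that the first term is at most $\varepsilon/2$. Both $k$ and $\log(1/\varepsilon')$ can be taken to be $O(n+e)$, which completes the induction.

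Finally, write a language in $\mathsf C_{j+1}\mathsf P$ as a majority over $y\in\{0,1\}^n$ of some $L\in\mathsf C_j\mathsf P$. Draw $y$ in the base plate and run the tester on $(x,y)$ with $\varepsilon=2^{-n-4}$. Then $\mathbb P(O=1\mid E=1)$ is within $4\varepsilon$ of the fraction of $y$ with $(x,y)\in L$. The threshold $\frac12+2^{-n-1}$ decides the language. □

## 5 Wide layouts

The reduction in [4] uses a layout designed for a tiling problem. We must work with whatever layout is given, and it need not have a scope large enough to hold two cells of a computation at once. We therefore let each cell carry its own address, and compare cells by routing their contents around a cluster.

The routing uses the classical rearrangeability of Clos–Beneš networks [3]: *for a finite set $D$, every permutation $\pi$ of $D^w$ is a composition of $2w-1$ permutations that alter only coordinates $1,2,\dots,w,\dots,2,1$, respectively.* To recall the proof, join the last $w-1$ coordinates of each $a$ to those of $\pi(a)$. The resulting bipartite multigraph is $|D|$-regular, so it has a proper edge coloring by $D$. Replace the first coordinate by the color, apply induction within each color, and then correct the first coordinate.

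**Theorem 3.** *Fix a deterministic one-tape Turing machine. Suppose we are given a layout $\mathcal S$ of width $w\ge1$, an integer $r\ge1$, a string $x$ and a binary integer $\nu$. Put $M=2^{\lfloor rw/2\rfloor}$. Assume that $|x|+\nu+1<M$, and that the machine halts on $x\#y$ in fewer than $M$ steps for every $y\in\{0,1\}^\nu$.*

*Then we can build a plain model on a sublayout of $\mathcal S$, with all domains of size $2^r$ and with base nodes $Q,E$, such that $\mathbb P(E=1)>0$ and*
$$\mathbb P(Q=1\mid E=1)=2^{-\nu}\,|\{y:\text{the machine accepts }x\#y\}|.$$
*Apart from listing the domains, the time is polynomial in $r$, $|x|$ and the size of $\mathcal S$, with degree independent of the machine.*

*Proof.* Choose a $t$-cluster $C$ with $t-|K(C)|=w$. Some $S,T\in C$, possibly equal, have $|S\cap T|=t$. Otherwise $C$ would be a $(t+1)$-cluster and the width would be larger. Keep only the scopes of $C$ and the base plate, and delete the logvars of $K(C)$. Now $W=S\cap T$ has exactly $w$ logvars, adjacent scopes share at least $w$, and no logvar lies in every member of $C$. Give every logvar the same domain $D$ of size $2^r$.

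A *tour* is a walk, with repetitions allowed, that starts with $S,T$, visits all of $C$, and ends with $S,T$. Concatenate $2w-1$ tours of length $O(|C|)$, overlapping in these pairs, into a walk $S_0,\dots,S_L$. Put $W_j=S_{j-1}\cap S_j$. Then $W_1=W_L=W$ and $|W_j|\ge w$. During each tour, every logvar is absent from some $W_j$.

**Registers.** A *register* on a pair $(U,U')$ of scopes consists of $p$ coins with scope $U$. For each such coin $R$ we check, at $U'$, that $\exists R$ and $\exists\neg R$ are not both true. The assignments that pass correspond bijectively to functions $D^{U\cap U'}\to\{0,1\}^p$. The value of the function is available both at $U$ and at $U'$.

All coins in our model belong to registers. Given $E=1$, the registers are therefore uniform among the assignments that pass all checks.

**Inclusion tests.** Let $F,G:D^W\to\{0,1\}^p$ be computed pointwise by circuits from registers on $(S,T)$. The *test* $(F,G)$ has, for each $1<j<L$, a fresh register $(F_j,A_j)$ on $(S_{j-1},S_j)$. Here $F_j$ has $p$ bits and $A_j$ has one. Put $F_1=F$, $F_L=G$ and $A_1=A_L=1$. For $1\le j<L$ we require:

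> every $a\in D^{W_j}$ with $A_j(a)=1$ has an extension $b\in D^{S_j}$ such that $A_{j+1}(b|_{W_{j+1}})=1$ and $F_{j+1}(b|_{W_{j+1}})=F_j(a)$.

The condition on $b$ is a circuit at $S_j$. Reading its output at $S_{j-1}$ takes the disjunction over exactly the extensions of $a$. So the requirement is a check at $S_{j-1}$. The test has two properties.

(A) If it passes, the image of $F$ is contained in the image of $G$.

(B) If $G$ is injective and $F=G\circ\pi$ for a permutation $\pi$ of $D^W$, then the number of passing assignments to the fresh registers is positive and depends only on $\pi$.

Property (A) follows by applying the requirement for $j=1,\dots,L-1$ in turn. For (B), any two injective maps $G$ differ by a permutation of $\{0,1\}^p$. Applying that permutation to every $F_j$ is a bijection between the passing assignments. It remains to exhibit one such assignment.

Place $w$ tokens on the logvars of $W_1$. In passing from $W_j$ to $W_{j+1}$, tokens on $W_j\cap W_{j+1}$ stay where they are, and the others move to distinct unoccupied logvars of $W_{j+1}$. There is room because $|W_{j+1}|\ge w$. Every token moves during every tour. At the end the tokens fill $W$ again, perhaps in another order.

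For each $a\in D^W$, let the tokens initially carry the coordinates of $a$. We want them finally to spell $\pi(a)$ on $W$. Factor the required permutation of token values into $2w-1$ single-coordinate permutations. Apply the $i$th factor when the token that it alters first moves in the $i$th tour. Thus a token changes its value only when it moves, and distinct $a$ give distinct vectors of token values at all times.

Define $\mathrm{pos}_j(a)\in D^{W_j}$ as follows. Consider a logvar $\chi$ and a maximal interval of indices $j$ with $\chi\in W_j$. At most one token occupies $\chi$ during this interval, since a token that arrives stays until the interval ends. Its value is constant during its stay. Give $\chi$ that value throughout the interval, or a fixed element of $D$ if no token comes.

Each map $\mathrm{pos}_j$ is injective, $\mathrm{pos}_1(a)=a$, and $\mathrm{pos}_L(a)=\pi(a)$. Also, $\mathrm{pos}_j(a)$ and $\mathrm{pos}_{j+1}(a)$ agree on $W_j\cap W_{j+1}$, so they have a common extension to $S_j$. Set $A_j=1$ exactly on the image of $\mathrm{pos}_j$. Set $F_j(\mathrm{pos}_j(a))=F(a)$, with arbitrary values elsewhere. This assignment passes, which proves (B).

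**The computation.** Put $\ell=rw$, so $|D^W|=2^\ell$. Arrange $0,\dots,2^\ell-1$ in rows of length $M$; there are at least $M$ rows. They will hold successive configurations, with the halting configuration repeated. The content $v_i$ of cell $i$ encodes a tape symbol, and the state if the head is there.

Given a bit $\beta_i$ for each cell, the tableau is the unique solution of equations
$$v_i=\rho(i,\beta_i,v_{i-M-1},v_{i-M},v_{i-M+1}),\tag{5}$$
with indices modulo $2^\ell$, for a circuit $\rho$ of size polynomial in $\ell$ and $|x|$. In the first row, $\rho$ writes the initial configuration on $x\#y$, taking $y$ from the bits $\beta_i$ of the corresponding $\nu$ cells. In later rows it applies the transition rule. It ignores any $v$-argument that is not a neighboring cell of the previous row.

Introduce registers $I,B,V,V_{-1},V_0,V_1$ on $(S,T)$. The register $I$ holds an address modulo $2^\ell$, the register $B$ holds one bit, and the others hold cell contents. Impose the four tests
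$$(I+1,\ I)\qquad\text{and}\qquad\bigl((I-M+e,\,V_e),\ (I,V)\bigr)\quad(e=-1,0,1),$$
and check that $V=\rho(I,B,V_{-1},V_0,V_1)$. Let $Q$ state that some value of $V$ contains the accepting state.

Suppose all checks pass. By (A), the image of $I$ is closed under adding $1$, so $I$ is a bijection. The other three tests then force $V_e$ at address $i$ to equal $V$ at address $i-M+e$. Hence $V$ solves (5) for the bits stored in $B$, and $I,B$ determine $V,V_{-1},V_0,V_1$.

Conversely, take any bijection $I$ and any $B$, with these values of the other four registers. Every test then has the form $(G\circ\pi,G)$, with $G$ injective and $\pi$ determined by $I$. By (B), the number of ways to fill the remaining registers is positive and independent of $B$.

So $\mathbb P(E=1)>0$, and $B$ is uniform given $E=1$ and $I$. Thus $y$ is uniform given $E=1$, and $Q$ records whether $x\#y$ is accepted. □

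## 6 The complexity of enhanced plate models

We can now prove the main result. In the theorems of this section, upper bounds hold for counting models and lower bounds hold for plain models. In particular, both hold for enhanced plate models.

**Theorem 4.** *Let $\mathcal C$ be a hereditary class of layouts, and let domain sizes be bounded by a constant $d\ge2$.*

1. *If $\mathcal C$ contains all grids or all cubes, then $\mathrm{INF}(\mathcal C)$ is PEXP-complete, and computing the probability is #EXP[1]-equivalent.*
2. *Otherwise, if $\mathcal C$ contains all chains, then $\mathrm{INF}(\mathcal C)$ is PSPACE-complete.*
3. *Otherwise, if $\mathcal C$ has scopes of unbounded size, then $\mathrm{INF}(\mathcal C)$ is $\mathsf{PP}^{\mathsf{PP}}$-hard and in CH. No single level of CH contains all these problems unless CH collapses.*
4. *Otherwise, $\mathrm{INF}(\mathcal C)$ is PP-complete.*

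*The lower bounds for the decision problem hold with two-element domains, one query node and no evidence.*

*Proof.* *Case 1.* The grounded network has exponential size. After denominators are cleared, $\mathbb P(\mathbf Q,\mathbf E)$ and $\mathbb P(\mathbf E)$ are #EXP functions, which can be packed into one oracle answer. This gives both upper bounds.

For hardness, a #EXP function counts the strings $y\in\{0,1\}^\nu$ for which a fixed deterministic machine accepts $x\#y$. Here $\nu$ and the running time are at most $2^{|x|^{O(1)}}$. Apply Theorem 3 with $r=1$ to a grid or cube of sufficiently large polynomial order. The count equals $2^\nu\,\mathbb P(Q=1\mid E=1)$. The same construction with threshold $1/2$ gives PEXP-hardness.

*Case 2.* By heredity, a fixed grid and a fixed cube are excluded from all members of $\mathcal C$. Lemma 1 gives $w=O(\log s)$, so $d^w$ is polynomial and Theorem 1 gives membership in PSPACE. Hardness is Theorem 2(a).

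*Case 3.* A fixed chain is excluded as well. Lemma 1 bounds both height and width, and Theorem 1 gives membership in CH. The class contains every $\mathrm{Tower}_{1,k}$, so Theorem 2(b) gives hardness. For each $j\ge1$, the sublayouts of the layouts $\mathrm{Tower}_{j,k}$ form a class in this case whose problem is $\mathsf C_{j+1}\mathsf P$-hard.

*Case 4.* The grounded network has polynomial size. The question compares two #P functions, so it is in PP. Hardness is Theorem 2(b) with $j=0$.

Finally, each reduction produces one query node $Q$, one evidence node $E$ and a dyadic threshold $\gamma$. Add a base node $Y$ that equals $Q$ if $E=1$. If $E=0$, let it equal an independent event of probability $\gamma$, built from fair coins. Then
$$\mathbb P(Y=1)-\gamma=\mathbb P(E=1)\bigl(\mathbb P(Q=1\mid E=1)-\gamma\bigr),$$
so the evidence can be dropped. □

When domains are lists of arbitrary length, as allowed in [4], the exponential case is still delimited by the same two patterns. However, the logarithm in Lemma 1 now affects the complexity, and it cannot be removed.

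**Theorem 5.** *With arbitrary listed domains, cases 1, 3 and 4 of Theorem 4 are unchanged. In case 2, the problem is PSPACE-hard and decidable in space $s^{O(\log s)}$. Moreover, in that case:*

*(a) if $\mathcal C$ has bounded width, the problem is PSPACE-complete;*

*(b) if $\mathcal C$ has unbounded width, the problem is not in PSPACE unless $\mathsf{PP}\subseteq\mathsf{DSPACE}(n^e)$ for one fixed $e$;*

*(c) for some $\mathcal C$, the problem is hard for unbounded-error probabilistic time $n^{O(\log n)}$.*

*Proof.* Since $N\le s$, everything except (b) and (c) follows from Lemma 1 and Theorems 1–3 as before.

(b) Suppose the problem is decidable in space $O(s^{e_1})$. Take a language in PP. It is decided by majority over $y$ by a one-tape machine whose input $x\#y$ and running time are both shorter than $n^j$, for some $j$ and all large $n=|x|$. Fix a layout in $\mathcal C$ of width at least $2j$, and apply Theorem 3 with $r=\lceil\log n\rceil$. Including the lists, the reduction takes time $O(n^{e_2})$ for an absolute constant $e_2$. So the language is in $\mathsf{DSPACE}(n^{e_1e_2})$, and this exponent does not depend on the language.

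(c) Fix $k\ge1$. Take as logvars the integer intervals $[q2^i,(q+4)2^i)$, where $q$ is odd and $1\le i\le k$. For $0\le p\le2^{k+2}$, let $S_p$ be the set of intervals containing $p$. These scopes and $\emptyset$ form a layout $\mathcal H_k$.

Each $S_p$ has two intervals for each $i$, and $S_p$ and $S_{p+1}$ share at least one of them. No interval contains both $0$ and $2^{k+2}$. So the $S_p$ form a $k$-cluster with empty core. Thus $\mathcal H_k$ has width at least $k$, with $O(2^k)$ scopes.

The layout excludes $\mathrm{Cube}_3$, because an interval containing the outer two of three points contains the middle one.

It also excludes $\mathrm{Grid}_5$. Suppose five intervals contain $u,p$ but not $p'$, and five contain $u,p'$ but not $p$. Then $u$ lies strictly between the other two points, say $p<u<p'$. If $u-p\le p'-u$, the five intervals of the second kind have lengths greater than $u-p$ and left ends in $(p,u]$. These left ends are distinct, since $q2^i$ determines $q$ and $i$. They are all multiples of the least $2^i$ involved, which exceeds $(u-p)/4$. Five such numbers cannot fit in $(p,u]$. If $u-p>p'-u$, the same argument applies to the right ends of the intervals of the first kind, which lie in $(u,p']$.

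Hence the hereditary class generated by all $\mathcal H_k$ and all chains is in case 2. For any fixed $j$, take $r=\lceil\log n\rceil$ and $k=2jr$. Theorem 3 then gives a polynomial-time reduction with $M\ge n^{j\log n}$. □

With domain sizes in binary, a single overlap is enough. Exponential hardness is known for two-variable relational languages in this encoding [5]; for plates we obtain the whole classification.

**Theorem 6.** *Let $\mathcal C$ be hereditary, with domain sizes written in binary. If $\mathrm{Grid}_1\in\mathcal C$, then $\mathrm{INF}(\mathcal C)$ is PEXP-complete. Otherwise, if $\mathcal C$ contains all chains, it is PSPACE-complete. Otherwise, if some scope is nonempty, it is $\mathsf{PP}^{\mathsf{PP}}$-hard and in CH. In the remaining case it is PP-complete.*

*Proof.* The grounding still has exponential size, and Theorem 3 applies to $\mathrm{Grid}_1$ with polynomial $r$. If $\mathrm{Grid}_1=\mathrm{Cube}_2$ is excluded, Lemma 1 with $g=0$ and $c=1$ gives $w=0$. It also bounds the height when a chain is excluded. Theorem 1 then gives the PSPACE and CH bounds. The lower bounds come from Theorem 2, where the $k$ two-element plates of $\mathrm{Tower}_{1,k}$ can be merged into one plate of size $2^k$. If all scopes are empty, case 4 of Theorem 4 applies. □

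## 7 Conclusion

We have refined the exponential bound for enhanced plate models into a classification of all hereditary classes of layouts. Large grids and large cubes are the only sources of exponential hardness. Without them, inference needs polynomial space for bounded domains and quasi-polynomial space for listed domains, however deeply the plates are nested and whichever counting aggregations are used.

Two finer questions remain open. We have not located the exact level of CH for each class in case 3 of Theorem 4, nor found matching completeness results for the classes of unbounded width in Theorem 5. It would also be useful to combine restrictions on layouts with restrictions on local tables. Our results concern combined complexity; with a fixed model the relevant classes are different [2].
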